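# Protecting Whole Reward Sequences in a Changing Environment: A Regret Trichotomy under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a learner can track the best of $K$ arms when the same $n$ users return at every step and each has a single local privacy budget $\epsilon$ for her entire reward sequence. With $T$ steps and $L$ stationary segments, the answer is governed by $J=n\min\{\epsilon,\epsilon^2\}$. Up to logarithmic factors in the rates and the thresholds, the minimax regret grows as $\sqrt T$ if $J\ge KL$, as $T^{2/3}$ if $L\le J\le KL$, and linearly if $J\le L$. Our bounds match in all five parameters. One algorithm attains them without knowing $L$, using one bit of randomized response per user and step. The lower bounds cover all interactive mechanisms. For a fixed number of arms, we also obtain the minimax regret under a variation budget.

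## 1 Introduction

Recommender and advertising systems learn from people whose tastes change. Under local differential privacy, each person randomizes her feedback before the system sees it.

Gajane (2023) brought these two concerns together in *non-stationary corrupt bandits*. Definition 2 of that paper asks that any two reward *sequences* be $\epsilon$-indistinguishable. Its mechanism, however, applies $\epsilon$-randomized response to each reward separately, so two sequences of length $T$ can have likelihood ratio $e^{\epsilon T}$. This is harmless if every reward belongs to a different person. But an advertising system meets the same people every day, and it must keep questioning them, since a change can occur at any time.

We ask what can be achieved when the sequence-level requirement is enforced. Put

$$m=n\min\{1,\epsilon^2\},\qquad J=n\min\{\epsilon,\epsilon^2\}.$$

Here $m$ is the effective number of samples per step, and $J$ bounds the information that the population can ever release. Up to logarithmic factors, the minimax regret per user is the smaller of $T$ and the following.

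| Information per segment | Regret per user |
|---|---|
| $J/L\ge K$ | $\Phi_1:=L+\sqrt{KLT/m}+L\sqrt{KT/J}$ |
| $1\le J/L\le K$ | $\Phi_2:=\sqrt{LT}+(KL/m)^{1/3}\,T^{2/3}$ |
| $J/L\le 1$ | $T$ |

In the first regime, the learner can find out after each change which arms are bad. In the second, it can find one good arm, but cannot learn which arms are cheap to explore. In the third, it cannot follow the changes at all.

**Main Contributions**

1. We construct an algorithm, AUDIT-CF, that protects whole sequences and attains these rates without knowing $L$ (Theorem 1, Proposition 1).
2. We prove matching lower bounds for every learner and every interactive mechanism (Theorem 2).
3. We show that the familiar $\sqrt L$ dependence fails. For $\epsilon\le1$, the regret in the first regime is of order $L+L\sqrt{KT/(n\epsilon^2)}$.
4. For fixed $K$, we determine the minimax regret under a variation budget (Corollary 2).

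An unknown number of changes and a variation budget are two of the directions left open by Gajane (2023). We address both under the sequence-level definition.

**Related Work**

Locally private bandits with a budget per reward were studied by Gajane, Urvoy and Kaufmann (2018) and Ren et al. (2020). Huang et al. (2023) give user-level lower bounds for stationary contextual bandits in which clients choose their own arms. Acharya, Liu and Sun (2023) and Kent, Berrett and Yu (2024) study user-level local estimation from i.i.d. data. The ceiling $J$ appears in the latter paper, and our pooled test uses the clipping idea from this literature.

The closest work on changing data is by Joseph et al. (2018), who track a mean under a lifetime budget through at most order $\epsilon\sqrt n$ changes. Erlingsson et al. (2019) and Ohrimenko, Wirth and Wu (2022) track counts when each user's own data rarely changes. These problems involve no actions and no cost of exploration. We know of no earlier regret characterization for changing environments under sequence-level local privacy.

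Our algorithm borrows several ideas:

- randomly timed checks at many scales (Auer, Gajane and Ortner 2019; Wei and Luo 2021);
- sparse voting with graded thresholds (Joseph et al. 2018);
- shared random thresholds (Impagliazzo et al. 2022);
- charging privacy loss to positive answers (Cohen and Lyu 2023);
- geometric contention resolution (Bar-Yehuda, Goldreich and Itai 1992).

One of our lower bounds adapts the truncation argument of Braverman et al. (2016), whose methods Duchi and Rogers (2019) brought to local privacy. Luu (2026) finds a $K^{1/3}T^{2/3}$ regime for stationary bandits with a trusted learner. Like our $T^{2/3}$ lower bound, that proof compares a low, a middle and a high value of an arm's mean.

## 2 Non-Stationary Corrupt Bandits with Returning Users

There are $K\ge2$ arms, $n\ge1$ users and $T$ steps. An *environment* is a sequence $\mu_1,\dots,\mu_T\in[0,1]^K$ fixed in advance. It has at most $L\le T$ *segments* if time splits into at most $L$ intervals on which $\mu_t$ is constant. Step $t$ proceeds as follows.

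1. The learner publishes an arm $a_{i,t}$ for each user $i$, along with any instructions.
2. User $i$ privately receives an independent Bernoulli reward with mean $\mu_t(a_{i,t})$.
3. She publishes feedback, which her *corruption scheme* computes from her rewards so far, the public record and private coins.

Messages take values in countable sets. Rewards in $[0,1]$ are covered by rounding them to Bernoulli variables locally. As in corrupt bandits, the learner chooses the arms and therefore knows them. The case $n=1$ is the single reward stream of Gajane (2023). The regret per user is

$$\operatorname{Regret}(T)=\frac1n\,\mathbb E\sum_{i=1}^n\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_{i,t})\Big).$$

We write $x\wedge y=\min\{x,y\}$ and $H=\lceil 2000\ln(nKT)\rceil$. The symbols $\tilde O,\tilde\Theta$ hide absolute constants and fixed powers of $H$, which we do not optimize.

**Capped Randomized Response**

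Our algorithm uses the following scheme. At each step a user forms a *vote* in $\{0,1\}$, which is $0$ unless she is polled. Once she has voted $1$ a total of $b$ times, she votes $0$ forever. Her feedback is her vote, flipped with probability $1/(1+e^{\epsilon_0})$ (Warner 1965). We set

$$(\epsilon_0,b,g)=\begin{cases}\big(H,\ \lfloor \epsilon/(2H)\rfloor,\ 1\big)&\text{if }\epsilon\ge2H^2,\\[2pt] \big((1\wedge\epsilon)/(2H),\ H,\ \lceil16H/\epsilon_0^2\rceil\big)&\text{otherwise.}\end{cases}$$

The users form $M=\lfloor n/g\rfloor$ disjoint *committees* of size $g$. Put $W=Mb$ and $\kappa=\tanh(\epsilon_0/2)$. If $M=0$, the learner always plays arm 1.

## 3 The Proposed Algorithm

AUDIT-CF maintains claims about the means, tests them at random times, and restarts when a stored claim is refuted. It accepts a tolerance $\theta\in[0,1]$, which is $0$ except when we treat gradual drift.

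**Levels.** Let $\Delta_k=(2/3)^k$ and $d_k=\lceil H^4/\Delta_k^2\rceil$. The *levels* $1,\dots,\bar k$ are the integers $1\le k\le H$ with $\Delta_k\ge6\theta$. If there are none, $\bar k=0$. Level $k$ owns the steps $t\equiv k\pmod H$.

**Modes.** The run is divided into episodes $q=1,2,\dots$. The first $q_0=\lfloor W/(H^5K)\rfloor$ episodes are *fine*, and the later ones are *coarse*. The mode fixes a partition of the arms into *groups*, a sampling time $s_k$ and a rate $\gamma_{k,q}$. With $B=H^4\sqrt{KT/W}$, these are:

| Mode | Groups | $s_k$ | $\gamma_{k,q}$ |
|---|---|---|---|
| fine | $K$ singletons | $d_k\wedge\lceil B/\Delta_k\rceil$ | $\Delta_k\big(Mq/(KT)\big)^{1/2}$ |
| coarse | one group of all arms | $d_k$ | $\Delta_k^2\big(M^2q/(K^2T)\big)^{1/3}$ |

**Audits.** A *claim* is an inequality $\mu(a)\le x$ or $\mu(a)\ge x$. A level-$k$ *audit* receives at most $2K$ claims and reports at most one refuted claim per group.

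The audit creates $u_k$ *jobs* per claim and runs them in successive *waves* of $M$ jobs, the last possibly smaller. In each wave, a fresh uniformly random injection assigns jobs to committees. A wave consists of $s_k$ sampling steps and then $H$ polling steps, all owned by level $k$.

While sampling, each committee member pulls the arm named in her job. Let $\bar R$ be her average reward in that job and let $\eta=\Delta_k/6$. She computes $Y=\bar R-x-\eta$ for a claim $\mu(a)\le x$, and $Y=x-\bar R-\eta$ for a claim $\mu(a)\ge x$. There are two kinds of audit.

- *Quiet audit* (if $s_k=d_k$; then $u_k=1$). After sampling, the learner draws independent $h,\sigma\in\{1,\dots,H\}$ for each job, each equal to $j$ with probability proportional to $2^j$. The job is polled in polling step $\sigma$, unless its group had a hit at an earlier step of the audit. A polled member votes $1$ if $Y>h\zeta$, where $\zeta=\eta/(H+1)$. The job is a *hit* if more than half of its $g$ feedback bits are $1$. A group with a hit reports the claim of one of its hits.

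- *Pooled audit* (if $s_k<d_k$; then $u_k=\lceil H^2d_k/s_k\rceil$). Every job is polled in the first polling step. Let $w=\eta+\sqrt{H/s_k}$, and let $\psi(y)$ be $(1+y)/2$ clipped to $[0,1]$. A member votes $1$ with probability $\psi(Y/w)$. A claim is refuted if the average of its $u_kg$ feedback bits exceeds $\frac12+\frac{\kappa\eta}{4w}$. A group with a refuted claim reports one.

An audit fits into $\ell_k=\lceil2Ku_k/M\rceil(s_k+H)$ steps of level $k$. For each mode, we cut the steps of level $k$ in advance into consecutive *windows* of this size, dropping an incomplete last one. An audit occupies one window and concludes at its end.

**State.** The learner stores a depth $r$, nested sets of groups $\mathcal S_0\supseteq\dots\supseteq\mathcal S_r$, values $x_k(G)$, and a leader $\operatorname{lead}(G)\in G$ for each group. For $1\le k\le r$, the list $\mathcal C_k$ consists of the claims

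$$\mu(a)\le x_k(G)+\Delta_k\ \ (a\in G),\qquad \mu(\operatorname{lead}(G))\ge x_k(G),\qquad\text{for all }G\in\mathcal S_{k-1}.$$

> **Algorithm 1: AUDIT-CF**
>
> **Input:** $n,K,T,\epsilon,\theta$. For each episode $q=1,2,\dots$:
>
> 1. Set $r=0$ and $x_0\equiv0$. Let $\mathcal S_0$ contain all groups, with arbitrary leaders.
> 2. At the start of each window of a level $k\le r+1$, launch an audit with probability $\pi_{k,q}=1\wedge\ell_k\gamma_{k,q}$. If $k\le r$, it is a *check* of $\mathcal C_k$. If $k=r+1$, it is a *refinement*, with claims $\mu(a)\le x_{k-1}(G)+\Delta_k/2$ for $a\in G\in\mathcal S_{k-1}$.
> 3. Users who are not sampling pull the leader of a group in $\mathcal S_r$.
> 4. When a refinement concludes, update each $G\in\mathcal S_{k-1}$. If $G$ reports arm $a$, set $\operatorname{lead}(G)=a$ and $x_k(G)=x_{k-1}(G)+\Delta_k/2$. Otherwise set $x_k(G)=x_{k-1}(G)$. Then set
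> $$\mathcal S_k=\{G\in\mathcal S_{k-1}:\ x_k(G)\ge\max\nolimits_{\mathcal S_{k-1}}x_k-2\Delta_k\},\qquad r=k,$$
> and abandon all running audits.
> 5. When a check concludes with a report, abandon all running audits and end the episode.

**Theorem 1.** *Suppose that $\max_t\|\mu_t-\bar\mu_t\|_\infty\le\theta$ for some environment $\bar\mu$ with at most $L$ segments. Then AUDIT-CF, which is not given $L$, satisfies*

$$\operatorname{Regret}(T)=\begin{cases}\tilde O(\Phi_1+\theta T)&\text{if }J\ge H^{10}KL,\\ \tilde O(\Phi_2+\theta T)&\text{if }J\ge H^{10}L.\end{cases}$$

## 4 Corruption Mechanisms that Protect Whole Sequences

Let $z$ be a complete public record and $x\in\{0,1\}^T$ a reward sequence. Let $Q_i(z\mid x)$ be the probability that user $i$ sends the feedback attributed to her in $z$, when her rewards are $x$ and all other parties send what $z$ prescribes.

**Definition 1.** The corruption schemes are *$\epsilon$-sequence-private* if $Q_i(z\mid x)\le e^\epsilon Q_i(z\mid x')$ for all $i,z,x,x'$.

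This is the interactive form of Definition 2 of Gajane (2023), and it agrees with the definition of Joseph et al. (2018). It makes no assumption on the rewards, the learner or the other users.

**Proposition 1.** *Capped randomized response is $\epsilon$-sequence-private.*

*Proof.* Fix $z$, $x$ and the coins used to form votes. The votes contain at most $b$ ones. So the probability of the prescribed feedback is within a factor $e^{b\epsilon_0}$ of its probability under all-zero votes. Average over the coins and use $2b\epsilon_0\le\epsilon$. ∎

No other scheme does substantially better.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every learner and all $\epsilon$-sequence-private schemes, some environment with at most $L$ segments has*

$$\operatorname{Regret}(T)\ge\begin{cases}cH^{-1/2}\,(T\wedge\Phi_1)&\text{if }J\ge KL/128,\\ cH^{-1/2}\,(T\wedge\Phi_2)&\text{if }J\le KL/128,\\ cT&\text{if }J<L/2.\end{cases}$$

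*This holds even if several rounds of messages are allowed in each step.*

Theorems 1 and 2 give the table in the Introduction, with both thresholds located up to a factor $O(H^{10})$. Setting $n=1$ gives the following.

**Corollary 1.** *For a single stream with $\epsilon\ge1$ and $KL\le T$, the minimax regret is*

- *$\tilde\Theta(\sqrt{KLT})$ if $\epsilon\ge H^{10}KL$;*
- *$\tilde\Theta((KL)^{1/3}T^{2/3})$ if $H^{10}L\le\epsilon\le KL/128$;*
- *$\Theta(T)$ if $\epsilon<L/2$.*

The *variation* of an environment is $\sum_t\|\mu_{t+1}-\mu_t\|_\infty$.

**Corollary 2.** *Let $K$ be fixed and $H^{11}K\le J<T/2$. Over environments with variation at most a known $V$, the minimax regret is*

$$\tilde\Theta\left(T\wedge\Big[\sqrt{T/m}+(V/m)^{1/3}T^{2/3}+V^{1/2}J^{-1/4}T^{3/4}+VT/J\Big]\right).$$

The first two terms have the classical form of Besbes, Gur and Zeevi (2014). The last two are the price of protecting whole sequences.

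## 5 Elements of Mathematical Analysis

We describe the main ideas here. Complete proofs are in the Appendix.

Only votes for $1$ consume a user's budget. A quiet audit of true claims is therefore free, however often it is repeated. Two things could still exhaust the budget. A borderline change could split committees repeatedly without raising an alarm, and a large change could make all committees speak at once. The random threshold $h$ prevents the first, and the random slot $\sigma$ prevents the second. As a result, the quiet audits of an episode cost $\tilde O(1)$ committee votes per group. This is $\tilde O(K)$ in fine mode and $\tilde O(1)$ in coarse mode, which explains the two thresholds.

Changes too small for one user to see quickly require pooled audits, which always cost votes. Sampling for $B/\Delta_k$ steps costs $\tilde O(KT/B^2)$ votes in total and $\tilde O(B)$ regret per segment. This produces the term $L\sqrt{KT/J}$.

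For the lower bounds, we hide a slightly better arm in about half of the segments. The record contains at most $J$ nats, to be shared among about $KL$ pairs of a segment and an arm. When $J\ll KL$, we also make half of these pairs very bad. The learner cannot tell which ones, so each exploratory pull costs a constant on average. This forces the exponent $2/3$.

## 6 Concluding Remarks

Under a lifetime privacy budget, the regret is governed by how much information the population can release per change. Randomized response on a capped number of votes is optimal up to logarithmic factors in every regime.

Several questions remain open:

1. Determine the regret inside the two polylogarithmic transition ranges.
2. Extend Corollary 2 to growing $K$ and unknown $V$.
3. Allow users with different means, or users who choose their own arms in secret.

## Appendix A: Proof of Theorem 1

Assume $J\ge H^{10}L$, and note that $H>1000$. We first verify that

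$$b\ge H,\qquad M\ge m/H^4,\qquad W\ge J/H^5,\qquad g\kappa^2\ge\tfrac12. \tag{1}$$

If $\epsilon\ge2H^2$, then $M=n=m$, $b\ge\epsilon/(4H)$ and $\kappa=\tanh(H/2)$. Otherwise $m\ge J/(2H^2)$ and $g\le65H^3n/m\le n$, so $M\ge m/(130H^3)$. In this case $\kappa\ge0.4\epsilon_0$ also gives $g\kappa^2\ge2H$. Both cases yield (1).

The definitions also give, in both modes,

$$u_ks_k\le 4H^6/\Delta_k^2,\qquad \ell_k=\tilde O\big(s_k+K/(M\Delta_k^2)\big). \tag{2}$$

We analyze the run with the cap on votes removed. Lemma 3 will show that this changes nothing with high probability.

A *stage* is a maximal interval within an episode on which $r$ is constant. An episode has at most $H+1$ stages, and every audit lies within one stage.

### A.1 The good event

All members of a job have the same $\mathbb EY$, conditionally on the history at its start. Call a job of a quiet audit *regular* if $|Y-\mathbb EY|<\zeta/2$ for every member. A regular job is

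- *unanimous* if every member has $Y>h\zeta$;
- *loud* if it is unanimous, or if $h\ge2$ and some member has $Y>h\zeta$.

A *batch* is a nonempty set consisting of all jobs of one group in one quiet wave, provided that the group had no hit in an earlier wave of that audit. A batch is loud if it contains a loud job.

For $2\le j\le H$,

$$\mathbb P(h<j\mid h\le j)=\frac{2^j-2}{2^{j+1}-2}\ge\frac13, \tag{3}$$

and the same holds for $\sigma$. In a regular job, if some member has $Y>j\zeta$, then all have $Y>(j-1)\zeta$. So, given the values of $Y$, (3) shows that a loud job is unanimous with conditional probability at least $1/3$.

At step $t$, let $k(t)$ be the largest $k\in\{0,\dots,r\}$ such that, for every $1\le j\le k$, the vector $\bar\mu_t$ violates no claim of $\mathcal C_j$ by more than $\Delta_j/2$. A level-$k$ window of the current mode is *critical* if it lies in one segment of $\bar\mu$ and $k(t)=k-1$ at its first step. This is determined before its launch coin is tossed.

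Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Every quiet job that finishes sampling is regular and has $h,\sigma\ge2$.
- **(E2)** Whenever all members of a polled job cast the same vote, a strict majority of their feedback bits equals that vote.
- **(E3)** A concluded pooled audit refutes no claim whose jobs all have $\mathbb EY\le0$, and refutes every claim whose jobs all have $\mathbb EY\ge\eta$.
- **(E4)** For each batch and each $j\ge2$, if at least $H$ loud jobs have $\sigma\le j$, then one of them is unanimous with $\sigma<j$.
- **(E5)** For each stage, level and group with at least $H$ loud batches, one of the first $H$ contains a unanimous job.
- **(E6)** For each stage and level $k$ with at least $\lceil H/\pi_{k,q}\rceil$ critical windows, an audit is launched in one of the first $\lceil H/\pi_{k,q}\rceil$.

**Lemma 1.** $\mathbb P(\mathcal E)\ge1-1/(2T)$.

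*Proof.* For (E1), Hoeffding's inequality gives failure probability at most $2e^{-d_k\zeta^2/2}\le2e^{-H}$ per member. Also $\mathbb P(h=1)=\mathbb P(\sigma=1)\le2^{1-H}$.

An instance of (E2) fails with probability at most $e^{-H}$. This is immediate if $\epsilon_0=H$. Otherwise it follows from Hoeffding's inequality and $g\kappa^2\ge2H$.

For (E3), let $\xi=Y-\mathbb EY$ and $y\in\{0,\eta\}$. Clipping changes $\psi((\xi+y)/w)$ by at most $1/(2w)$, and only if $|\xi|>\sqrt{H/s_k}$. That event has probability at most $2e^{-2H}$. Since $\eta\ge(2/3)^H/6$,

$$\Big|\mathbb E\,\psi\Big(\frac{\xi+y}{w}\Big)-\frac12-\frac y{2w}\Big|\le\frac{e^{-2H}}w\le\frac\eta{8w}.$$

As $\psi$ is monotone, a feedback bit has mean at most $\frac12+\frac{\kappa\eta}{8w}$ if $\mathbb EY\le0$, and at least $\frac12+\frac{3\kappa\eta}{8w}$ if $\mathbb EY\ge\eta$. In an audit run to completion, the $u_kg$ bits are independent. By Hoeffding's inequality and (1), the error probability is at most $\exp(-u_k\eta^2/(64w^2))$. This is at most $e^{-H}$, because

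$$w^2/\eta^2\le2+\frac{72H}{s_k\Delta_k^2},\qquad u_k\ge\max\Big\{H^2,\frac{H^6}{s_k\Delta_k^2}\Big\}.$$

For (E4), condition on the values of $Y$ and on the set of loud jobs with $\sigma\le j$. Each of these jobs is independently unanimous with $\sigma<j$ with probability at least $1/9$. So the failure probability is at most $(8/9)^H$.

Revealing batches and windows in time order bounds the failure probability of an instance of (E5) by $(2/3)^H$, and of (E6) by $e^{-H}$.

There are at most $10HnKT$ instances in all, and $20HnKT(8/9)^H\le1/(2T)$. ∎

Consider a level-$k$ audit that concludes and lies within one segment. Since $\theta\le\eta$, a claim that is true for $\bar\mu$ has $\mathbb EY\le0$. A claim that $\bar\mu$ violates by more than $3\eta=\Delta_k/2$ has $\mathbb EY\ge\eta$. In a regular job, the first case gives $Y<\zeta$ for all members, and the second gives $Y>H\zeta$. So (E1)–(E3) imply:

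**(C)** *Every reported claim is false for $\bar\mu$. In a group with no report, no claim is violated by more than $\Delta_k/2$.*

### A.2 Episodes and votes

**Lemma 2.** *On $\mathcal E$ there are at most $L$ episodes. Moreover, for every $t$ and $j\le k(t)$, the leader of each group in $\mathcal S_j$ has gap at most $4\Delta_j$ under $\bar\mu_t$.*

*Proof.* Suppose an episode lies within one segment. We show by induction on $r$ that all stored claims are true. The corresponding claims for $k=0$ are trivial, as $x_0=0$ and $\Delta_0=1$.

If $G$ reports in the level-$k$ refinement, then by (C) its new leader has mean above $x_k(G)$, and hence above $x_j(G)$ for all $j\le k$. Its upper claims are inherited, because $x_k(G)+\Delta_k=x_{k-1}(G)+\Delta_{k-1}$. If $G$ does not report, (C) gives its upper claims and its lower claim is inherited.

By (C), no check in this episode reports. So every finished episode contains a boundary between segments, and at most $L-1$ episodes finish.

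For the second statement, the case $j=0$ is trivial. Let $\bar\mu^*$ be the best mean and $G^*$ the group of an optimal arm. Suppose inductively that $G^*\in\mathcal S_{j-1}$, and let $x^+=\max_{\mathcal S_{j-1}}x_j$. Since $j\le k(t)$,

$$\bar\mu^*\ge x^+-\Delta_j/2,\qquad x_j(G^*)\ge\bar\mu^*-3\Delta_j/2.$$

Hence $G^*\in\mathcal S_j$. Every $G\in\mathcal S_j$ then satisfies $\bar\mu_t(\operatorname{lead}(G))\ge x^+-5\Delta_j/2\ge\bar\mu^*-4\Delta_j$. ∎

**Lemma 3.** *With probability at least $1-1/T$, the event $\mathcal E$ holds and no user votes $1$ more than $b$ times.*

*Proof.* Call a job *costly* if one of its members votes $1$. We count costly jobs on $\mathcal E$.

*Quiet jobs.* By (E1), a costly quiet job is loud. Suppose a batch has at least $H$ costly jobs, and let $j$ be the largest of their slots. By (E4), some unanimous job has a slot before $j$. By (E2), the group then has a hit before slot $j$, so none of its jobs is polled in slot $j$. This is a contradiction, so each batch has fewer than $H$ costly jobs.

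A batch containing a unanimous job is the last batch of its stage, level and group. Indeed, either the audit is abandoned, or the group has a hit and the stage ends by the conclusion of the audit. By (E5), each stage, level and group therefore has at most $H$ loud batches.

An episode thus has at most $(H+1)H^3\le2H^4$ costly quiet jobs per group. By Lemma 2 and (1), their total number is at most $2H^4(Kq_0+L)\le4W/H$.

*Pooled jobs.* These occur only in fine mode, at levels with $s_k\ge B/\Delta_k$. Such a level has at most $T/s_k$ windows. By (2), its number of jobs is at most

$$\frac{T}{s_k}\cdot2Ku_k\le\frac{8H^6KT}{B^2}=\frac{8W}{H^2}.$$

Summing over levels and adding the quiet jobs, at most $12W/H\le Mb/8$ jobs are costly.

*Load on one committee.* Users have identical reward distributions, and no two jobs use the same reward. In the uncapped run, we may therefore attach rewards and coins to positions within jobs rather than to users. The jobs, the votes and $\mathcal E$ are then independent of the random injections.

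Condition on the jobs and votes, with $\mathcal E$ holding. The number of costly jobs given to a fixed committee is a sum of independent Bernoulli variables, one per wave, with mean at most $b/8$. By Chernoff's bound, it exceeds $b$ with probability at most $(e/8)^b\le e^{-H}$. Each member is polled at most once per job, so a union bound over committees finishes the proof. ∎

On the event of Lemma 3, the capped and uncapped runs coincide. Its complement adds at most $1$ to the regret.

### A.3 Regret

Measuring gaps under $\bar\mu$ instead of $\mu$ costs at most $2\theta T$. By Lemma 2:

- a user who is not sampling has gap at most $4\Delta_{k(t)}$;
- a user sampling at level $k$ in fine mode pulls a leader in $\mathcal S_{k-1}$, and so has gap at most $4\Delta_{k(t)}+6\Delta_k$.

For a user sampling in coarse mode, we bound the gap by $1$. It remains to bound the extra cost of sampling and the sum $\sum_t\Delta_{k(t)}$. We treat each mode separately. Let $\Gamma=\sqrt{KLT/M}$ in fine mode and $\Gamma=(KLT^2/M)^{1/3}$ in coarse mode.

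*Cost of sampling.* Level $k$ has at most $T/\ell_k$ windows, and $\gamma_{k,q}$ increases with $q$. So it launches at most $T\gamma_{k,L}$ audits in expectation during the first $L$ episodes. By (2), each audit uses $\tilde O(K/(M\Delta_k^2))$ pulls per user. Multiplying by $6\Delta_k$ in fine mode and by $1$ in coarse mode gives $\tilde O(\Gamma)$.

*The sum of $\Delta_{k(t)}$.* Steps with $k(t)=\bar k$ contribute at most $T\Delta_{\bar k}\le9\theta T+1$. For $1\le k\le\bar k$, let $T_k$ count the steps of the given mode with $k(t)=k-1$.

If an audit is launched in a critical window, the stage ends by the end of that window. Indeed, the audit is either abandoned, or is a refinement, or is a check that must report by (C). By (E6), a stage of episode $q$ therefore has at most $\lceil H/\pi_{k,q}\rceil$ critical level-$k$ windows.

The value $k(t)$ is constant on each intersection of a stage with a segment, and there are at most $(H+2)L$ such intervals. An interval containing exactly $j$ complete level-$k$ windows has length at most $H\ell_k(j+2)$. If $k(t)=k-1$ on it, all these windows are critical. Since $\ell_k/\pi_{k,q}\le\ell_k+1/\gamma_{k,q}$,

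$$T_k=\tilde O\Big(L\ell_k+\sum_{q\le L}1/\gamma_{k,q}\Big).$$

The sum is $O(\Gamma/\Delta_k)$ in fine mode and $O(\Gamma^2/(T\Delta_k^2))$ in coarse mode. Now use (2), the bound $T_k\le T$, and the inequality $(T\Delta)\wedge(A/\Delta)\le\sqrt{TA}$. We obtain

$$\Delta_kT_k=\tilde O\Big((T\Delta_k)\wedge(L\Delta_ks_k)+\sqrt{KLT/M}+\Gamma\Big).$$

The first term is always $\tilde O(\sqrt{LT})$, because $s_k\le d_k$. In fine mode it is also at most $L(B+1)$. Summing over levels costs a factor $H$.

If $J\ge H^{10}KL$, then $q_0\ge L$ by (1), so all episodes are fine. The regret is then

$$\tilde O\big(\theta T+L+LB+\sqrt{KLT/M}\big)=\tilde O(\theta T+\Phi_1).$$

In general, we add the two modes and use $T\wedge\sqrt{KLT/m}\le(KLT^2/m)^{1/3}$ to get $\tilde O(\theta T+\Phi_2)$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Information in the record

Give user $i$ a table $X_i=(X_{i,t,a})_{t,a}$ of potential rewards, and let $Z$ be the record. Write $Q_i(z\mid X_i)$ for $Q_i$ evaluated at the entries pulled in $z$. For any amount of interaction,

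$$\mathbb P(Z=z\mid X)=\omega(z)\prod_iQ_i(z\mid X_i), \tag{4}$$

where $\omega$ depends only on the learner.

Let $P,P'$ be the laws of $Z$ when the tables are independent with laws $\nu_i$ and $\nu_i'$ respectively. Put

$$\rho_i(z)=\frac{\mathbb E_{\nu_i'}Q_i(z\mid X_i)}{\mathbb E_{\nu_i}Q_i(z\mid X_i)}\in[e^{-\epsilon},e^\epsilon].$$

Then $P'/P=\prod_i\rho_i$. Also $\mathbb E_P\rho_i=1$, since $\rho_i$ is the likelihood ratio when only table $i$ changes. Hence

$$\mathrm{KL}(P\|P')=\sum_i\mathbb E_P\,\phi(\rho_i),\qquad \phi(\rho):=\rho-1-\ln\rho\le\frac{(\rho-1)^2}{\rho}. \tag{5}$$

**Lemma 4.** *(i) For every joint law of the tables, $I(X;Z)\le J$.*

*(ii) Suppose two environments differ only on a set of (step, arm) pairs, where the means are $\frac12$ under $P$ and $\frac12+\delta$ under $P'$, with $0<\delta\le\frac14$. If $N$ counts the pulls of these pairs, then $\mathrm{KL}(P\|P')\le13(m/n)\delta^2\,\mathbb E_PN$.*

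*Proof.* (i) Each term of (5) equals $-\mathbb E_P\ln\rho_i\le\epsilon$. For $\epsilon\le1$ it is also at most $\epsilon^2$, since $\phi(e^y)\le y^2$ for $|y|\le1$. Taking point masses gives $\mathrm{KL}(P_{Z|x}\|P_{Z|x'})\le J$ for all $x,x'$. Convexity then gives the claim.

(ii) The divergence between the two Bernoulli laws is at most $3\delta^2$. For $\epsilon>1$, the usual chain rule over the received rewards gives the bound $3\delta^2\mathbb E_PN$.

For $\epsilon\le1$, fix $z$ and let $N_i(z)$ be user $i$'s share of $N$. The function $Q_i(z\mid\cdot)$ varies by a factor at most $e^\epsilon$ and depends only on the pulled entries. By Pinsker's inequality,

$$(\rho_i-1)^2\le(e^\epsilon-1)^2\cdot\tfrac32\delta^2N_i(z).$$

Now apply (5), using $\rho_i\ge1/e$ and $\frac32e(e-1)^2<13$. ∎

### B.2 Hard environments

**Lemma 5.** *Let $D=L(K-1)$ and $0<\delta\le\frac14$. Suppose that one of the following holds:*

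- *(a) $J<L/2$;*
- *(b) $\delta^2\le D/(mT)$;*
- *(c) $\delta\le(1\wedge\sqrt{D/J})\sqrt{L/T}\big/(40\sqrt H)$;*
- *(d) $J\le D/64$ and $\delta^3\le D/(13mT)$.*

*Then some environment with at most $L$ segments has regret at least $\delta T/256$. In cases (a)–(c), its variation is at most $(L-1)\delta$.*

*Proof.* Form $L$ blocks of length $\tau=\lfloor T/L\rfloor$, and keep the means of the last block until time $T$. We count only the regret within the blocks. It does not depend on later rewards, so in the calculations we set those to zero.

Arm 1 always has mean $(1+\delta)/2$. A *cell* is a pair of a block and another arm, so there are $D$ cells. Each cell $c$ has a background mean $U_c$.

- In cases (a)–(c), every $U_c$ equals $\frac12$.
- In case (d), the $U_c$ are independent and uniform on $\{0,\frac12\}$.

Independently, each block is *planted* with probability $\frac12$. In a planted block, one uniformly chosen cell has its mean replaced by $\frac12+\delta$.

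Let $N_c$ count the pulls of $c$. Let $P_c^+$ be the law of $Z$ given that $c$ is the planted cell. Let $P_c^\circ$ and $P_c^-$ be its laws given that the block of $c$ is unplanted and $U_c=\frac12$ or $U_c=0$, respectively. The means of the other cells have the same distribution under all three conditions. Write $\operatorname{avg}$ for the average over cells.

Suppose the conclusion fails. Since $L\tau\ge T/2$, the expected regret under this prior, summed over users, is at most $R=\delta nL\tau/128$.

A cell is planted with probability $1/(2(K-1))$, and then every other arm has gap at least $\delta/2$. So $\operatorname{avg}\mathbb E_c^+[n\tau-N_c]\le n\tau/32$, and

$$\operatorname{avg}P_c^+(N_c\le n\tau/2)\le1/16. \tag{6}$$

In cases (a)–(c), each cell of an unplanted block has gap $\delta/2$. This gives the first inequality below. The second follows from it by Markov's inequality and (6):

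$$\operatorname{avg}\mathbb E_c^\circ N_c\le\frac{n\tau}{32(K-1)},\qquad\operatorname{avg}\mathrm{TV}(P_c^\circ,P_c^+)\ge\frac78. \tag{7}$$

*Case (a).* Guess that a block is planted exactly when arm 1 receives fewer than half of its pulls. A wrong guess entails regret at least $\delta n\tau/4$, so the average error probability is at most $1/32$. The $L$ planting indicators are independent fair bits, and the binary entropy of $1/32$ is below $0.14$. Fano's inequality and Lemma 4(i) give $J\ge L(\ln2-0.14)>L/2$, a contradiction.

*Case (b).* Lemma 4(ii), convexity and (7) give $\operatorname{avg}\mathrm{KL}(P_c^\circ\|P_c^+)\le13/32$. By Pinsker's inequality, the average total variation is below $\frac12$. This contradicts (7).

*Case (c).* Let $X_{i,c}\in\{0,1\}^\tau$ be user $i$'s entries in cell $c$. Let $\nu$ and $\nu^+$ be its laws at means $\frac12$ and $\frac12+\delta$. Put $y=\delta\sqrt{\tau H}$, so that $y\le(1\wedge\sqrt{D/J})/40$.

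Let $\mathcal T$ be the set of vectors whose sum is within $\sqrt{\tau H}$ of $\tau/2$. By Hoeffding's inequality, both laws give $\mathcal T$ probability at least $1-2e^{-H}$. Define $\nu'$ to equal $\nu$ outside $\mathcal T$ and $\nu(\mathcal T)\,\nu^+(\cdot\mid\mathcal T)$ on $\mathcal T$. Then $\mathrm{TV}(\nu',\nu^+)\le2e^{-H}\le1/(8n)$.

The density $f=d\nu'/d\nu$ equals $1$ outside $\mathcal T$ and has conditional mean $1$ on $\mathcal T$. There its logarithm varies by at most

$$2\sqrt{\tau H}\,\ln\frac{1+2\delta}{1-2\delta}\le10y.$$

So $|f-1|\le\beta:=12y\le0.3$.

Fix an environment $\mu$ in which the block of $c$ is unplanted, and let $P$ be the law of $Z$. Obtain $P'$ by replacing $\nu$ with $\nu'$ in cell $c$ for all users. By (4), $\rho_i(z)=\mathbb E_\mu[f(X_{i,c})\mid Z=z]$. Pinsker's inequality gives

$$(\rho_i(z)-1)^2\le2\beta^2\,\mathrm{KL}\big(P_{X_{i,c}\mid z}\,\|\,\nu\big).$$

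Since $\rho_i\ge0.7$, (5) yields

$$\mathrm{KL}(P\|P')\le3\beta^2I_c(\mu),\qquad I_c(\mu):=\sum_iI_\mu(X_{i,c};Z).$$

In every fixed environment the $X_{i,c}$ are independent, so $\sum_cI_c(\mu)\le I_\mu(X;Z)\le J$. Conditioning on an unplanted block at most doubles the prior expectation of $I_c$. By convexity, Pinsker's inequality and Jensen's inequality,

$$\operatorname{avg}\mathrm{TV}(P_c^\circ,P_c^+)\le\tfrac18+\sqrt{3\beta^2J/D}\le\tfrac18+0.3\sqrt3<\tfrac78.$$

This contradicts (7).

*Case (d).* With probability $\frac14$, the block of $c$ is unplanted and $U_c=0$. The gap of $c$ is then at least $\frac12$. So $\operatorname{avg}\mathbb E_c^-N_c\le8R/D$. Put

$$N_0=\frac{64R}D=\frac{\delta n\tau}{2(K-1)}\le\frac{n\tau}2.$$

By Markov's inequality, $\operatorname{avg}P_c^-(N_c\le N_0)\ge7/8$.

Let $\Sigma$ be the set of planted cells. The $U_c$ are independent given $\Sigma$, so Lemma 4(i) gives $\sum_cI(U_c;Z\mid\Sigma)\le J$. Let $A_c$ be the event that the block of $c$ is unplanted. By Pinsker's inequality and the independence of $U_c$ and $\Sigma$,

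$$\tfrac12\mathrm{TV}(P_c^-,P_c^\circ)^2\le I(U_c;Z\mid A_c)\le I(U_c;Z\mid\Sigma,A_c)\le2I(U_c;Z\mid\Sigma).$$

Hence $\operatorname{avg}\mathrm{TV}(P_c^-,P_c^\circ)\le\sqrt{4J/D}\le\frac14$, and so

$$\operatorname{avg}P_c^\circ(N_c\le N_0)\ge5/8. \tag{8}$$

Fix $c$ and modify the learner. Just before it would bring $N_c$ above $N_0$, it announces this and assigns arm 1 to everyone from then on. Definition 1 holds for every learner, so Lemma 4(ii) applies to the modified one. It bounds the divergence between the $\circ$ and $+$ laws by $13(m/n)\delta^2N_0\le\frac12$.

In every environment, the probability of no announcement equals the original probability of $\{N_c\le N_0\}$. By Pinsker's inequality,

$$P_c^\circ(N_c\le N_0)-P_c^+(N_c\le N_0)\le\tfrac12.$$

But (6) and (8) show that the average of these differences is at least $9/16$, a contradiction. ∎

To prove Theorem 2, take the largest admissible $\delta$ in each case of Lemma 5 and use $D\ge KL/2$. Up to constants, the four cases give the lower bounds

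- $T$, if $J<L/2$;
- $T\wedge\sqrt{KLT/m}$;
- $H^{-1/2}\big(\sqrt{LT}\wedge L\sqrt{KT/J}\big)$;
- $T\wedge(KLT^2/m)^{1/3}$, if $J\le KL/128$.

Finally, use the prior of case (a) with $\delta=\frac14$. The arms pulled at the first step of a block are independent of that block's means, and every arm has expected gap at least $1/16$. This gives the lower bound $L/16$. The largest applicable bound proves each case of the theorem. ∎

## Appendix C: Proof of Corollary 2

Let

$$\alpha=\max\big\{(mT)^{-1/2},\ (V/(mT))^{1/3},\ V^{1/2}(JT)^{-1/4},\ V/J\big\}.$$

We must show that the minimax regret is $\tilde\Theta(T(1\wedge\alpha))$.

*Upper bound.* Take $\theta=H^{11}K\alpha$. If $\theta>1$, the trivial bound $T$ suffices.

Otherwise, start a new interval whenever $\mu_t$ is more than $\theta$ away from its value at the start of the current interval. Freezing the means on each interval gives an environment $\bar\mu$ within $\theta$ of $\mu$, with $L\le1+V/\theta$ segments. Then $H^{10}KL\le2J/H\le J$, so the first case of Theorem 1 applies. Since $m\le J\le T$ and $L\le1+V/\alpha$, every term of $\Phi_1$ is $O(T\alpha)$.

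*Lower bound.* Take $\delta=(1\wedge\alpha)/(40\sqrt H)$ and $L=T\wedge(1+\lfloor V/\delta\rfloor)$, so that $(L-1)\delta\le V$. If $L>2J$, case (a) of Lemma 5 applies.

Otherwise $L\le2J<T$, so $V\le L\delta\le2J\delta$. This rules out $\alpha=V/J$. If $\alpha$ equals one of its first two terms, then $\delta^2\le L/(mT)$ and case (b) applies. If it equals the third, then $\delta\le L/(1600H\sqrt{JT})$. Case (c) then applies, because $1\wedge\sqrt{D/J}\ge\sqrt{L/(2J)}$.

In every case, some environment with variation at most $V$ has regret at least $\delta T/256$. ∎
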